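# Quasiconvex Projections and Filtrations: A Nonlinear Douglas–Andô Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the ranges of the strictly monotone quasiconvex projections on $L^\infty$ that fix the constants and are right continuous under cash shifts. Up to sign, they are exactly the sets of bounded stopping times of filtrations. Every filtration satisfying the usual conditions occurs, and its projection can be chosen to preserve expectations and to be nonexpansive in $L^1$. When all martingales are continuous, this choice is unique and is a first passage time. If the projection is convex or cash-subadditive, the filtration reduces to one sigma algebra and the regularity axiom of conditional risk measures becomes a theorem. Under continuity from below and a stopped form of regularity, we obtain a dual representation by first passages of martingales.

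## 1 Linear projections

Conditional expectations can be recognized without being told the conditioning sigma algebra.

**Proposition (Douglas [6], Andô [2]).** *Let $1\le p<\infty$, $p\ne2$. A linear contractive projection on $L^p(\Omega,\mathcal F,P)$ that fixes the constants is $E[\,\cdot\,|\mathcal G]$ for some $\mathcal G\subseteq\mathcal F$.*

Characterizations of this kind go back to Moy [15], and order theoretic versions are in [5]. Pfanzagl [16] weakened the assumption of linearity. Dykstra [8] characterized the nonlinear conditional expectations given a sigma lattice. On $\mathbb R^n$, Akian and Gaubert [1] described the fixed points of convex, monotone, cash additive maps. The maps found in [1, 8, 16] all commute with the addition of constants.

## 2 Quasiconvex projections

Once cash additivity is dropped, diversification is expressed by quasiconvexity [3]. The basic conditional result, specialized to $L^\infty$, is the following. Here $\mathcal P$ denotes the set of probabilities $Q\ll P$.

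**Proposition (Frittelli and Maggis [11]).** *Let $\pi:L^\infty(\mathcal F)\to L^\infty(\mathcal G)$ be monotone and continuous from below. Suppose that it is quasiconvex with $\mathcal G$-measurable weights and satisfies*

**(REG)** $\ \pi(X\mathbf 1_A+X'\mathbf 1_{A^c})=\pi(X)\mathbf 1_A+\pi(X')\mathbf 1_{A^c}$ *for all* $A\in\mathcal G$.

*Then*
$$\pi(X)=\operatorname*{ess\,sup}_{Q\in\mathcal P}\ \operatorname*{ess\,inf}_{\xi\in L^\infty}\{\pi(\xi)\mid E_Q[\xi|\mathcal G]\ge_Q E_Q[X|\mathcal G]\}.\tag{1}$$

The sigma algebra and (REG) are hypotheses here, as they are in recent work such as [10, 13].

### The problem

Suppose we know only that a valuation $\pi$ is strictly monotone and quasiconvex, fixes the constants, and leaves its own values unchanged. *What information does it carry?*

The linear theory suggests a sigma algebra. Under a weak continuity condition the answer is a whole filtration, in which the level of the valuation plays the role of time (Theorems 1 and 2). The conditional maps of [11] belong to the case of a constant filtration. We are not aware of an earlier result of this kind.

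## 3 Applications

**Reserves tested against level dependent information.** Let $X$ be a loss. Test a reserve $c$ against a sigma algebra $\mathcal G_c$ that becomes finer as $c$ decreases. For $u:\mathbb R\to\mathbb R$ convex and strictly increasing, put
$$\theta_u(X):=\sup\{c\in\mathbb Q\mid E[u(X)|\mathcal G_c]>u(c)\}.\tag{2}$$
The reserve is lowered until the test first fails. We write $\theta$ when $u(x)=x$.

If $\mathcal G_c$ is constant, (2) is a conditional certainty equivalent [12]. If $(\mathcal G_{-t})$ is a Brownian filtration, (2) is still a strictly monotone quasiconvex projection, but its range is not even convex.

**Loss sharing.** On two equally likely states let
$$\pi(x,y):=\begin{cases}\big(\tfrac{x+y}2,\tfrac{x+y}2\big),&x+y>0,\\ \big((x+y^+)\wedge0,\ (y+x^+)\wedge0\big),&x+y\le0.\end{cases}$$
The lower level sets of the first coordinate are $\{x+y^+\le c\}$ for $c<0$ and $\{x+y\le2c\}$ for $c\ge0$. So $\pi$ is a monotone, quasiconvex, mean preserving projection. It distinguishes the two states only at levels $c\le0$, and it charges the excess in one state to the other. This resembles the clearing mechanism of Eisenberg and Noe [9]. Theorem 2 carries it over to arbitrary filtrations.

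**Dynamic risk measures.** For strictly monotone, cash-subadditive, quasiconvex families that fix the constants, time consistency produces both the filtration and regularity (Corollary 5).

## 4 Setting

### Notations

The space $(\Omega,\mathcal F,P)$ is complete, and all sub sigma algebras contain the null sets. We denote by $L$ a vector lattice with $L^\infty\subseteq L\subseteq L^0$, and we abbreviate $X_AX':=X\mathbf 1_A+X'\mathbf 1_{A^c}$.

A **level filtration** is a family $\mathbb G=(\mathcal G_c)_{c\in\mathbb R}$ of sigma algebras with $\mathcal G_c=\bigcap_{b<c}\mathcal G_b$. Equivalently, $\mathcal F_t:=\mathcal G_{-t}$ is a filtration satisfying the usual conditions. We call $\mathbb G$ **continuous** if $c\mapsto E[X|\mathcal G_c]$ has a continuous version for every $X\in L^1$.

A **stopping level** is a real random variable $Y$ with $\{Y\ge c\}\in\mathcal G_c$ for all $c$. This means that $-Y$ is a stopping time, and we set $\mathcal G_Y:=\mathcal F_{-Y}$. Thus $Y\le Y'$ implies $\mathcal G_{Y'}\subseteq\mathcal G_Y$.

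The bounded stopping levels determine $\mathbb G$, because
$$A\in\mathcal G_c\iff c\mathbf 1_A+(c-1)\mathbf 1_{A^c}\text{ is a stopping level}.\tag{3}$$
If $A_c\in\mathcal G_c$ for $c\in\mathbb Q$, then $\sup\{c\in\mathbb Q\mid\omega\in A_c\}$ is a stopping level whenever it is a.s. finite.

### Conditions on $\pi:L\to L$

- **(MON)** $X\le X'\Rightarrow\pi(X)\le\pi(X')$.
- **(QCO)** $\pi(\lambda X+(1-\lambda)X')\le\pi(X)\vee\pi(X')$ for real $\lambda\in[0,1]$.
- **(NOR)** $\pi(c)=c$ for $c\in\mathbb R$.
- **(RC)** $\pi(X+1/n)\to\pi(X)$ a.s.

A map with these four properties is called **standard**. A **strict projection** is a standard map that also satisfies

- **(PRJ)** $\pi\circ\pi=\pi$.
- **(SM)** $X\le X'$ and $\pi(X)=\pi(X')$ imply $X=X'$.

We also use

- **(CON)** if $\pi(X)\ge X$ or $\pi(X)\le X$, then $\pi(X)=X$.
- **(CSA)** $\pi(X+m)\le\pi(X)+m$ for real $m\ge0$.
- **(CFB)** $X_n\uparrow X\Rightarrow\pi(X_n)\uparrow\pi(X)$.

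None of these conditions mentions a sub sigma algebra. Strict projections satisfy (CON), since $X$ and $\pi(X)$ have the same image. So does every map that preserves a strictly monotone functional, whether or not it is idempotent.

## 5 The results

### The range of a quasiconvex projection

**Theorem 1.** *Let $\pi:L\to L$ be a strict projection, or more generally a standard map satisfying (CON). There is a unique level filtration $\mathbb G^\pi$ whose stopping levels in $L$ are exactly the fixed points of $\pi$.*

**Theorem 2.** *For every level filtration $\mathbb G$ there is a strict projection $\pi:L^1\to L^1$ with $\mathbb G^\pi=\mathbb G$ and*
$$E[\pi(X)]=E[X],\qquad\|\pi(X)-\pi(X')\|_1\le\|X-X'\|_1.$$

A standard map sends $L^\infty$ into itself. Hence the two theorems characterize the ranges of strict projections on $L^\infty$ as well as on $L^1$.

### Nonexpansive projections

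**Theorem 3.** *Let $1\le p<\infty$ and let $\pi:L^p\to L^p$ satisfy (QCO), (NOR), (PRJ) and $\|\pi(X)-\pi(X')\|_p\le\|X-X'\|_p$.*

1. *If $p>1$, then $\pi$ is linear. If also $p\ne2$, it is a conditional expectation.*
2. *If $p=1$, then $\pi$ is a strict projection and, with $\mathbb G=\mathbb G^\pi$,*
$$\pi(X)\ge\theta(X)=\sup\{c\in\mathbb Q\mid E[X|\mathcal G_c]>c\}.$$
*Equality holds for all $X$ if and only if $\mathbb G$ is continuous.*

So Andô's theorem is unchanged when linearity is weakened to quasiconvexity, while in Douglas's theorem sigma algebras are replaced by filtrations.

### Automatic regularity

**Theorem 4.** *Let $\pi:L^\infty\to L^\infty$ be a strict projection with range $\mathcal R$. The following are equivalent:*

1. *$\mathbb G^\pi$ is a single sigma algebra $\mathcal G$, so that $\mathcal R=L^\infty(\mathcal G)$;*
2. *$\mathcal R$ is convex;*
3. *$\mathcal R+m\subseteq\mathcal R$ for all real $m\ge0$.*

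*They hold if $\pi$ is convex or (CSA), and in either case (RC) need not be assumed. They imply that $\pi$ is (REG) and quasiconvex with $\mathcal G$-measurable weights. If in addition $\pi$ is (CFB), then (1) holds.*

**Corollary 5.** *Let $\pi_t:L^\infty\to L^\infty$, with $t$ in a totally ordered set, satisfy (MON), (SM), (QCO), (NOR), (CSA) and $\pi_s\circ\pi_t=\pi_s$ for $s\le t$. There is a unique increasing family of sigma algebras $(\mathcal H_t)$ such that each $\pi_t$ has range $L^\infty(\mathcal H_t)$ and is (REG) for $\mathcal H_t$.*

### The dual representation

For a strict projection we consider regularity at its own level:

**(REG\*)** $\ \pi(X_AX')=\pi(X)_A\,\pi(X')$ for all $A\in\mathcal G_{\pi(X)\vee\pi(X')}$.

For a constant filtration this is (REG). For $Q\in\mathcal P$ with density $Z$, we read $E_Q[\xi|\mathcal G_c]$ as $E[Z\xi|\mathcal G_c]/E[Z|\mathcal G_c]$, with $0/0=0$.

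**Theorem 6.** *Let $\pi:L^\infty\to L^\infty$ be a strict projection satisfying (REG\*). Then $\mathbb G^\pi$ is continuous. If $\pi$ is also (CFB), then*
$$\pi(X)=\operatorname*{ess\,sup}_{Q\in\mathcal P}K(X,Q),$$
*where*
$$K(X,Q):=\sup\{c\in\mathbb Q\mid E_Q[X|\mathcal G_c]>\alpha_c(Q)\},\qquad\alpha_c(Q):=\operatorname*{ess\,sup}_{\pi(\xi)\le c}E_Q[\xi|\mathcal G_c].$$
*Conversely, for every continuous $\mathbb G$, each map $\theta_u$ in (2) is a strict projection on $L^\infty$ with level filtration $\mathbb G$, and it satisfies (REG\*) and (CFB).*

The level dependent penalty $\alpha_c$ follows Drapeau and Kupper [7]. Here the information also moves with the level, so that $K(X,Q)$ is the first passage of a $Q$-martingale through a barrier.

## 6 On the proofs

### 6.1 Why the linear argument is not enough

The range of a strictly positive linear projection is a sublattice. This classical observation survives as Step I below. In the linear case, vector operations then produce the indicators of level sets and of their complements. Our range is not a vector space, and quasiconvexity has to replace these operations in Steps II and IV. It does so only at equal or lower levels, which is why a filtration appears.

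We use the following facts from [14, Ch. I, §§2–3]. They transfer to the time axis $\mathbb R$ by $t\mapsto e^t$.

- A stopping time is predictable if and only if it is announced by strictly smaller stopping times.
- A predictable subset of the graph of a stopping time is the graph of a predictable time. The first time a predictable right continuous increasing process reaches a given level is predictable.
- If $M$ is a uniformly integrable càdlàg martingale and $\zeta$ is predictable, then $E[H_\zeta\Delta M_\zeta;\zeta<\infty]=0$ for bounded predictable $H$.
- Integrable increasing processes have predictable compensators. For predictable integrable increasing $\Gamma,\Gamma'$, we have $d\Gamma'\le d\Gamma$ if and only if $E\int H\,d\Gamma'\le E\int H\,d\Gamma$ for all predictable $H\ge0$. If $d\Gamma'\ll d\Gamma$, the density can be chosen predictable.

### 6.2 Proof of Theorem 1

Let $\mathcal R$ be the set of bounded fixed points.

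**Step I: lattice operations.** If $Y\in L$ is the supremum of countably many fixed points, then $\pi(Y)\ge Y$ by (MON), so $Y$ is fixed by (CON). The same holds for infima. In particular $\mathcal R$ is a lattice, contains the constants, and is closed under bounded a.s. limits.

**Step II: lowering a fixed point.** Let $Y\in\mathcal R$ and $m\le b$. We claim that
$$X:=Y\mathbf 1_{\{Y>b\}}+m\mathbf 1_{\{Y\le b\}}\in\mathcal R.\tag{4}$$
Fix $c>b$ and $\varepsilon>0$. Choose $r>1$ with $c-r(c-b)\le m$, and put
$$W:=Y\wedge(c+\varepsilon/r)\in\mathcal R,\qquad Z:=c+r(W-c).$$
We have $Z\le c+\varepsilon$ on $\{Y>c\}$, $Z\le Y$ on $\{b<Y\le c\}$, and $Z\le m$ on $\{Y\le b\}$. Hence $Z\le X+\varepsilon$. Since $W$ is a convex combination of $Z$ and $c$,
$$W=\pi(W)\le\pi(Z)\vee c\le\pi(X+\varepsilon)\vee c.$$
It follows that $\pi(X+\varepsilon)>c$ on $\{Y>c\}$. Letting $c$ run through the rationals above $b$ and using (RC), we get $\pi(X)\ge Y$ on $\{Y>b\}$. Also $\pi(X)\ge m$. Thus $\pi(X)\ge X$, and (CON) gives (4).

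**Step III: the level sets.** Define
$$\mathcal G_c:=\{A\in\mathcal F\mid c\mathbf 1_A+m\mathbf 1_{A^c}\in\mathcal R\text{ for all }m<c\}.$$
By Step I, this family contains $\Omega$ and the null sets and is closed under countable unions and intersections. Truncation gives $\mathcal G_c\subseteq\mathcal G_b$ for $b<c$, and letting $b\uparrow c$ gives $\mathcal G_c=\bigcap_{b<c}\mathcal G_b$.

For $Y\in\mathcal R$, take the minimum of (4) with $c$ and let $b\uparrow c$. This shows that $\{Y\ge c\}\in\mathcal G_c$.

Conversely, let $Y$ be bounded with $\{Y\ge c\}\in\mathcal G_c$ for all $c$, and let $m<\operatorname{ess\,inf}Y$. Then $Y$ is the supremum of the fixed points $c\mathbf 1_{\{Y\ge c\}}+m\mathbf 1_{\{Y<c\}}$ over rational $c>m$. So $Y\in\mathcal R$.

**Step IV: complements.** Let $A\in\mathcal G_c$ and $m<a<b<c$. Put
$$X:=m\mathbf 1_A+b\mathbf 1_{A^c},\qquad Y:=c\mathbf 1_A+a\mathbf 1_{A^c}\in\mathcal R.$$
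For small $\lambda>0$, both values of $\lambda X+(1-\lambda)Y$ exceed $a$. By (MON), (NOR) and (QCO), $\pi(X)\vee Y>a$, so $\pi(X)>a$ on $A^c$. Letting $a\uparrow b$ gives $\pi(X)\ge X$, and therefore $X\in\mathcal R$.

Thus $A^c\in\mathcal G_b$ for every $b<c$, which means $A^c\in\mathcal G_c$. Each $\mathcal G_c$ is a sigma algebra.

**Step V: unbounded variables.** By Step I, $Y\in L$ is fixed if and only if all its truncations $(Y\vee(-k))\wedge n$ are fixed. The same equivalence holds for being a stopping level. Uniqueness follows from (3). ∎

### 6.3 Proof of Theorem 2

We work with $\mathcal F_t=\mathcal G_{-t}$. We construct a monotone, quasiconcave, mean preserving map $\tau$ from $L^\infty$ to the bounded stopping times that fixes each of them. The construction is of Perron type.

Let $|X|\le C$ and let $M$ be the càdlàg version of $E[X|\mathcal F_t]$. Consider pairs $(\sigma,\Gamma)$ where $\sigma$ is a bounded stopping time and $\Gamma$ is a bounded, predictable, right continuous increasing process. We require $\Gamma$ to vanish before some deterministic time and to be constant after $\sigma$. The *deficit* of the pair is
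$$D:=(\sigma+\Gamma_\sigma-M_\sigma)^+.$$
The pair is a **plan** for $X$ if
$$t+\Gamma_t\le M_t\quad\text{for all }t<\sigma,\tag{P1}$$
$$E[H_\sigma D]\le E\int H\,d\Gamma\quad\text{for all bounded predictable }H\ge0.\tag{P2}$$
One may think of $\Gamma$ as a premium that pays for the deficit caused by a jump.

The pair $(-C,0)$ is a plan, and (P1) forces $\sigma\le C$. Define
$$\tau=\tau(X):=\operatorname{ess\,sup}\{\sigma\mid(\sigma,\Gamma)\text{ is a plan for }X\}.$$

**Step I: the supremum is attained.** Choose plans $(\sigma_n,\Gamma^n)$, $n\ge0$, with deficits $D_n$, such that $(\sigma_0,\Gamma^0)=(-C,0)$ and $\sup_n\sigma_n=\tau$. Let $U=\sum a_n\Gamma^n$, with $a_n>0$ chosen so that $U$ is bounded. Write $d\Gamma^n=\gamma^n\,dU$ with $\gamma^n\ge0$ predictable.

On the predictable set $I:=\bigcup_n\{t\le\sigma_n\}$ put
$$\gamma_t:=\inf\{\gamma^n_t\mid n\text{ with }t\le\sigma_n\}.$$
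Put $\gamma=0$ elsewhere and $\tilde\Gamma:=\int\gamma\,dU$. Then $\tilde\Gamma_t\le\Gamma^n_t$ for $t\le\sigma_n$. Consequently $\tilde\Gamma$ vanishes up to time $-C$, and for $t<\tau$ we have $t+\tilde\Gamma_t\le M_t$ and $\tilde\Gamma_t\le2C$.

The predictable set
$$J:=\{t\le\tau\}\cap\big(I^c\cup\{\tilde\Gamma>2C\}\big)$$
lies in the graph of $\tau$, so it is the graph of a predictable time $\zeta$. Set $\Gamma_t:=\tilde\Gamma_t$ for $t<\zeta$ and $\Gamma_t:=2C$ for $t\ge\zeta$. Then $\Gamma\le2C$, and $(\tau,\Gamma)$ satisfies (P1). Let $D$ be its deficit. It suffices to check (P2) on $J$ and on $I\setminus J$.

On $\{\zeta<\infty\}$ we have $D=\zeta+2C-M_\zeta$ and $\zeta+\Gamma_{\zeta-}\le M_{\zeta-}$. So for $H$ supported in $J$,
$$E[H_\tau D]=E[H_\zeta(\zeta+2C-M_{\zeta-});\zeta<\infty]\le E[H_\zeta\Delta\Gamma_\zeta;\zeta<\infty]=E\int H\,d\Gamma.$$

Now let $H$ be supported in $\{t\le\sigma_n\}\setminus J$. Where $H_\tau\ne0$ we have $\tau=\sigma_n$ and $D\le D_n$. Hence
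$$E[H_\tau D]\le E[H_{\sigma_n}D_n]\le E\int H\gamma^n\,dU.$$
Thus on $I\setminus J$ the measure $H\mapsto E[H_\tau D]$ has a density at most $\gamma$ with respect to $H\mapsto E\int H\,dU$. Since $d\Gamma=\gamma\,dU$ there, $(\tau,\Gamma)$ is a plan.

**Step II: the premium can be made exact.** Replace $\Gamma$ by the compensator of $D\mathbf 1_{\{t\ge\tau\}}$. By (P2) this decreases $d\Gamma$, hence decreases $D$, and so gives another plan. Iterate and pass to the decreasing limit. We obtain a plan $(\tau,\Gamma)$ with $\Gamma\le2C$ and equality in (P2). Taking $H=1$ and using $E[M_\tau]=E[X]$,
$$E[X]-E[\tau]=E[(M_\tau-\Gamma_\tau-\tau)^+].\tag{5}$$

**Step III: the right side of (5) vanishes.** Suppose that $B:=\{M_\tau-\Gamma_\tau-\tau>2\varepsilon\}$ has positive probability for some $\varepsilon>0$. Put
$$\beta:=\inf\{t\ge\tau\mid t+\Gamma_\tau+\varepsilon>M_t\}\ \text{ on }B,\qquad\beta:=\tau\ \text{ on }B^c.$$
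On $B$ we have $\tau<\beta\le C$, by right continuity. Let $\Gamma'$ be the compensator of $(4C+\varepsilon)\mathbf 1_B\mathbf 1_{\{t\ge\beta\}}$. It vanishes up to time $\tau$. Therefore the predictable time $\eta:=\inf\{t\mid\Gamma'_t\ge\varepsilon\}$ exceeds $\tau$.

Let $(\eta_j)$ announce $\eta$ and put $\sigma:=\tau\vee(\beta\wedge\eta_j)$. For large $j$, $P(\sigma>\tau)>0$.

We claim that $(\sigma,\Gamma+\Gamma'_{\cdot\wedge\sigma})$ is a plan. Condition (P1) holds because $\Gamma'_\sigma<\varepsilon$. The new deficit $D'$ equals $D$ on $B^c$, vanishes on $B\cap\{\sigma<\beta\}$, and is at most $4C+\varepsilon$ on $B\cap\{\sigma=\beta\}$. Hence
$$E[H_\sigma D']\le E[H_\tau D]+(4C+\varepsilon)E[H_\beta\mathbf 1_B\mathbf 1_{\{\beta\le\sigma\}}]\le E\int H\,d\Gamma+E\int H\mathbf 1_{\{t\le\sigma\}}\,d\Gamma'.$$
This proves the claim, which contradicts the definition of $\tau$. So $E[\tau(X)]=E[X]$.

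**Step IV: properties of $\tau$.** A plan for $X$ is a plan for every $X'\ge X$, so $\tau$ is monotone.

If $X$ is a bounded stopping time, then $(X,0)$ is a plan. Thus $\tau(X)\ge X$, and equality of the means gives $\tau(X)=X$.

For quasiconcavity, let $(\sigma_i,\Gamma^i)$ be plans for $X_i$ with deficits $D_i$, $i=1,2$, and let $\lambda_1,\lambda_2$ be convex weights. Take $\sigma:=\sigma_1\wedge\sigma_2$ and the process $\lambda_1\Gamma^1+\lambda_2\Gamma^2$ stopped at $\sigma$. For $\lambda_1X_1+\lambda_2X_2$, this pair satisfies (P1) and has deficit at most $\sum_i\lambda_iD_i\mathbf 1_{\{\sigma_i=\sigma\}}$. Applying (P2) for each $i$ to $H\mathbf 1_{\{t\le\sigma\}}$ shows that it is a plan. By Step I,
$$\tau(\lambda_1X_1+\lambda_2X_2)\ge\tau(X_1)\wedge\tau(X_2).$$

Finally set $\pi(X):=-\tau(-X)$. As in Crandall and Tartar [4],
$$\|\pi(X)-\pi(X')\|_1\le E[\pi(X\vee X')-\pi(X\wedge X')]=\|X-X'\|_1.$$
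So $\pi$ extends continuously to $L^1$. The extension preserves the mean and keeps (MON), (QCO), (NOR) and (PRJ). Preservation of the mean gives (SM) and (RC). By (3), $\mathbb G^\pi=\mathbb G$. ∎

### 6.4 Proof of Theorem 3

We need a classical criterion.

**Lemma 7.** *If every bounded stopping level $Y$ is the limit of a decreasing sequence of stopping levels $Y_n>Y$, then $\mathbb G$ is continuous.*

*Proof.* Every bounded stopping time $\sigma$ of $(\mathcal F_t)$ is predictable, so $E[\Delta M_\sigma]=0$ for $M_t=E[X|\mathcal F_t]$. Suppose that, with positive probability, $M$ has a jump $\Delta M>\varepsilon$ in $(a,b)$. A càdlàg process has at most countably many fixed times of discontinuity, so we may enlarge $b$ and assume $\Delta M_b=0$. Let $\sigma$ be the first such jump time, or $b$ if there is none. Then $E[\Delta M_\sigma]>0$, a contradiction. The same argument applies to $-M$. ∎

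**Step I: $\pi$ preserves the mean.** By (NOR), $\|\pi(X)+c\|_p\le\|X+c\|_p$ for all real $c$. For every $Z\in L^p$,
$$\|Z+c\|_p-|c|\to\pm E[Z]\qquad\text{as }c\to\pm\infty.$$
Hence $E[\pi(X)]=E[X]$.

**Step II: the case $p>1$.** The variable $\pi(X+m)-\pi(X)$ has mean $m$ and norm at most $|m|$, so it equals $m$. Then (QCO), applied to $X-a$ and $X'-b$, gives
$$\pi(\lambda X+(1-\lambda)X')\le\lambda a+(1-\lambda)b+(\pi(X)-a)\vee(\pi(X')-b)$$
a.s. for all rational $a,b$. Letting $a\to\pi(X)$ and $b\to\pi(X')$ pointwise shows that $\pi$ is convex. The two sides of the convexity inequality have the same mean, so they are equal. As $\pi(0)=0$, the map is linear, and Andô's theorem applies for $p\ne2$.

**Step III: the case $p=1$, lower bound.** For $X\le X'$,
$$E[\pi(X')-\pi(X)]=\|X'-X\|_1\ge\|\pi(X')-\pi(X)\|_1.$$
This gives (MON), as in [4]. Properties (SM) and (RC) follow from Step I, so Theorem 1 applies.

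We first show that
$$X\in L^\infty,\ X\le c\quad\Longrightarrow\quad E[\pi(X)|\mathcal G_c]=E[X|\mathcal G_c].\tag{6}$$
Let $A\in\mathcal G_c$ and let $m$ be a constant below $X$. The variable $Z=m\mathbf 1_A+c\mathbf 1_{A^c}$ is fixed, so $\pi(X\vee Z)\ge\pi(X)\vee Z$. Taking means gives $E[X\mathbf 1_A]\ge E[\pi(X)\mathbf 1_A]$. The same holds for $A^c$, and the totals agree. This proves (6).

Let $X$ be bounded. Let $M_c$ be the version of $E[X|\mathcal G_c]$ that is left continuous in $c$ and has right limits. Fix $b\in\mathbb R$ and $N>\|X-b\|_\infty$. For $0<\lambda<1$ put
$$B:=\{\pi(X)>b\},\qquad X_\lambda:=b+\lambda(X-b),\qquad c:=b+\lambda N.$$
We have $\pi(X_\lambda)\le c$ everywhere, and $\pi(X_\lambda)\le b$ on $B^c$ by (QCO). Applying (6) to $X_\lambda$ and dividing by $\lambda$,
$$M_c-b\le N\,P(B|\mathcal G_c).$$
The event $B$ belongs to $\bigvee_{c>b}\mathcal G_c$. Letting $\lambda\downarrow0$ gives $M_{b+}\le b$ on $B^c$.

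This holds a.s. for all rational $b$. By left continuity, $M_c\le c$ for every $c>\pi(X)$, that is, $\theta(X)\le\pi(X)$.

For $X\in L^1$ choose bounded $X_n\to X$ in $L^1$ such that $\pi(X_n)$ and all $E[X_n|\mathcal G_c]$, $c\in\mathbb Q$, converge a.s. Then $\theta(X)\le\liminf\theta(X_n)\le\pi(X)$.

**Step IV: equality.** For $X\in L^1$ the paths of $M$ are bounded, so $\theta=\theta(X)$ is a stopping level. Left continuity gives $M_\theta\ge\theta$, and $M_c\le c$ for $c>\theta$.

If $\mathbb G$ is continuous, then $M_\theta=\theta$. Hence $E[\theta]=E[X]=E[\pi(X)]$, and Step III gives $\pi(X)=\theta$.

Conversely, suppose that $\pi=\theta$. Then $M_\theta\ge\theta$ and the two have equal means, so $E[X|\mathcal G_{\pi(X)}]=\pi(X)$. Let $Y$ be a bounded stopping level and put $Y_n:=\pi(Y+1/n)$, so that $Y_n\downarrow Y$. On the event $\{Y_n=Y\}\in\mathcal G_{Y_n}$ we get
$$Y_n=E[Y+1/n\mid\mathcal G_{Y_n}]=Y+1/n.$$
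So this event is null, and Lemma 7 applies. ∎

### 6.5 Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Clearly 1 implies 2. For $Y\in\mathcal R$, the variable $Y+m$ is the uniform limit of $(1-\lambda)Y+\lambda(m/\lambda)$ as $\lambda\downarrow0$, so 2 implies 3. By (3), condition 3 gives $\mathcal G_c\subseteq\mathcal G_{c+m}$, which is 1.

If $\pi$ is convex, a convex combination $Z$ of fixed points satisfies $\pi(Z)\le Z$, so (CON) gives 2. If $\pi$ is (CSA), then $\pi(Y+m)\le Y+m$ for $Y\in\mathcal R$, so (CON) gives 3. Given (MON), property (RC) is immediate under (CSA). Under convexity it follows from $\pi(X+\lambda)\le(1-\lambda)\pi(X)+\lambda\pi(X+1)$.

Assume 1. Let $X=X'$ on $A\in\mathcal G$, let $|X|\le C$ and let $\varepsilon>0$. Put $Y:=-C\mathbf 1_A+N\mathbf 1_{A^c}\in\mathcal R$. Choose first $\lambda>0$ small and then $N$ large, so that
$$X'-\varepsilon\le(1-\lambda)X+\lambda Y.$$
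By (QCO), $\pi(X'-\varepsilon)\le\pi(X)\vee Y=\pi(X)$ on $A$. Apply this to $X+\varepsilon$ and $X'+\varepsilon$ and use (RC) to obtain $\pi(X')\le\pi(X)$ on $A$. Symmetry gives (REG).

Quasiconvexity with simple $\mathcal G$-measurable weights follows from (REG) and (QCO). For a general weight $\Lambda$, uniform approximation gives
$$\pi(\Lambda X+(1-\Lambda)X')\le\pi(X+\varepsilon)\vee\pi(X'+\varepsilon),$$
and (RC) removes $\varepsilon$. Under (CFB), the Proposition of Section 2 now yields (1). ∎

*Proof of Corollary 5.* Taking $s=t$ gives (PRJ), so Theorem 4 provides $\mathcal H_t$ and (REG). It remains to show that the family increases.

Let $s\le t$, $A\in\mathcal H_s$ and $Z:=\pi_t(\mathbf 1_A)$. Then $0\le Z\le1$ and $\pi_s(Z)=\mathbf 1_A$. By (REG), also $\pi_s(Z\vee\mathbf 1_A)=\mathbf 1_A$. Two applications of (SM) give $Z=Z\vee\mathbf 1_A=\mathbf 1_A$. Hence $A\in\mathcal H_t$. ∎

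### 6.6 Proof of Theorem 6

**Step I: continuity.** Let $Y$ be a bounded stopping level. Put $Y_n:=\pi(Y+1/n)$ and $A:=\{Y_n=Y\}\in\mathcal G_{Y_n}$. Applying (REG\*) to $Y+1/n$ and $Y_n$ gives
$$\pi(Y_n+\tfrac1n\mathbf 1_A)=Y_n=\pi(Y_n).$$
By (SM), $A$ is null. So $Y_n>Y$ and $Y_n\downarrow Y$, and Lemma 7 applies.

**Step II: duality at one level.** Assume (CFB) and let $\mathcal A_c:=\{\xi\in L^\infty\mid\pi(\xi)\le c\}$. By (MON) and (CFB),
$$\pi(\xi)\le\liminf\pi(\xi_n)\quad\text{whenever }\xi_n\to\xi\text{ boundedly a.s.}\tag{7}$$
The convex set $\mathcal A_c$ is therefore $\sigma(L^\infty,L^1)$-closed, by the Krein–Šmulian theorem. By (REG\*) it is stable under pasting along events of $\mathcal G_c$. The family defining $\alpha_c(Q)$ is thus directed upward, and
$$E_Q[\alpha_c(Q)]=\sup_{\xi\in\mathcal A_c}E_Q[\xi].$$

Fix $X$. Let $B_c\in\mathcal G_c$ be the largest event on which $E_Q[X|\mathcal G_c]\le\alpha_c(Q)$ a.s. for each $Q\in\mathcal P$. For $A\in\mathcal G_c$ we claim that
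$$A\subseteq B_c\iff X_A\,c\in\mathcal A_c.\tag{8}$$
The implication from right to left follows from the definition of $\alpha_c$.

For the other one, let $A\subseteq B_c$. Since $c\in\mathcal A_c$, we have $E_Q[X_A\,c\,|\mathcal G_c]\le\alpha_c(Q)$. Hence $E_Q[X_A\,c]\le\sup_{\mathcal A_c}E_Q[\xi]$ for every $Q$. As $\mathcal A_c-L^\infty_+\subseteq\mathcal A_c$, any functional separating a point from $\mathcal A_c$ is a positive multiple of some $E_Q$. The Hahn–Banach theorem gives (8).

**Step III: the first inequality.** Put
$$S:=\operatorname*{ess\,sup}_{Q\in\mathcal P}K(X,Q)=\sup\{c\in\mathbb Q\mid\omega\notin B_c\}.$$
The event $A=\{\pi(X)\le c\}$ belongs to $\mathcal G_{\pi(X)\vee c}\subseteq\mathcal G_c$. By (REG\*), $X_A\,c\in\mathcal A_c$, so $A\subseteq B_c$. Hence $S\le\pi(X)$.

For $c<-\|X\|_\infty$, (8) and (SM) show that $B_c$ is null. So $S$ is a bounded stopping level.

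**Step IV: the second inequality.** By Step I there are uniformly bounded stopping levels $S_n>S$ with $S_n\downarrow S$. Round $S_n$ down to a dyadic grid. If the grid is fine enough, the resulting stopping level $Z_n\le S_n$ satisfies $P(Z_n\le S)\le2^{-n}$.

Let $X_n$ equal $X$ on $\{Z_n>S\}$ and $Z_n$ elsewhere. Then $X_n\to X$ boundedly a.s.

Let $c_1>\dots>c_r$ be the values of $Z_n$, and let $A_i:=\{Z_n=c_i\}\in\mathcal G_{c_i}$. The event $A_i\cap\{S<c_i\}$ lies in $\mathcal G_{c_i}$ and is contained in $B_{c_i}$. By (8), $X_n$ agrees on $A_i$ with some $\xi_i\in\mathcal A_{c_i}$.

Define $W_r:=\xi_r$ and $W_i:=(\xi_i)_{A_i}W_{i+1}$. By backward induction, $\pi(\xi_i)\vee\pi(W_{i+1})\le c_i$. So (REG\*) applies to $A_i$ and gives
$$\pi(W_i)=\pi(\xi_i)_{A_i}\,\pi(W_{i+1}).$$
Since $W_1=X_n$, we obtain $\pi(X_n)\le Z_n\le S_n$. By (7), $\pi(X)\le S$.

**Step V: the converse.** Let $\mathbb G$ be continuous and let $M^X_c$ be the continuous version of $E[u(X)|\mathcal G_c]$. Then $\theta_u(X)$ is a bounded stopping level. We have $M^X_c\le u(c)$ for $c\ge\theta_u(X)$, with equality at $c=\theta_u(X)$. Optional sampling gives
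$$E[u(\theta_u(X))]=E[u(X)].\tag{9}$$
Properties (MON) and (QCO) follow from (2) and the convexity of $u$. Then (9) yields (SM), (RC) and (CFB).

If $Y$ is a bounded stopping level, then $M^Y_c>u(c)$ on $\{Y>c\}$. So $\theta_u(Y)\ge Y$, and (9) gives equality. This proves (NOR) and (PRJ) and identifies the level filtration.

For (REG\*), let $V:=\theta_u(X)\vee\theta_u(X')$, $A\in\mathcal G_V$ and $W:=X_AX'$. For $c\le V$ we have $M^W_c=(M^X_c)_A\,M^{X'}_c$. In particular $M^W_V\le u(V)$. By optional sampling, $M^W_c\le u(c)$ on $\{V<c\}$. These two facts give $\theta_u(W)=\theta_u(X)_A\,\theta_u(X')$. ∎

## 7 On the assumptions

On two equally likely states, the set $\{x\le y\}$ is not the set of stopping levels of any level filtration, by (3). It is the range of each of the following projections.

- The map $(x,y)\mapsto\big(x\wedge\frac{x+y}2,\ y\vee\frac{x+y}2\big)$ has every property of a strict projection except (QCO).
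- The map $(x,y)\mapsto(x,\ x\vee y)$ has every property of a strict projection except (SM). It is even convex and cash additive.

So neither quasiconvexity nor strictness can be dropped from Theorem 1.

Three questions remain open. We do not know whether (RC) can be removed from Theorem 1. For discontinuous filtrations we construct one nonexpansive projection but do not classify all of them. We prove the dual representation only under (REG\*) and (CFB).
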